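# A lower bound for three-step estimators with bounded-influence smoothers in partly linear models on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henry and Rodriguez estimate the slope of a partly linear model on a $d$-dimensional manifold by smoothing each variable robustly and regressing residuals on residuals. Their normal limit assumes that the smoothers converge faster than $n^{-1/4}$. Least squares can dispense with this rate by undersmoothing, and we show that bounded influence rules this out. We take a Gaussian model with at least three linear covariates and a smooth M- or GM-regression step. The smoother, common to all variables, may be any one that has bounded influence and satisfies three regularity conditions. Then, with probability bounded away from zero, the slope error is at least of the order of the smoother's mean squared error. For the local M-smoother and a nonconstant $C^2$ regression function we find the exact bias of one contrast, under any data-driven choice from a suitable grid of bandwidths. The normal limit fails for $d\ge4$, and for $d\ge5$ the best rate for this contrast is $n^{-4/(d+4)}$. Smoothing the partial residual instead of the response escapes the lower bound.

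## 1 Introduction

In a partly linear model, a response $y_i\in\mathbb R$ is related to covariates $\mathbf x_i\in\mathbb R^p$ and $t_i\in M$ through
$$y_i=\mathbf x_i^{T}\boldsymbol\beta+g(t_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1}$$
The estimator of Speckman [14] smooths the response and each linear covariate against $t$, and then regresses residuals on residuals. Bianco and Boente [2] made both operations robust, and Henry and Rodriguez [9] carried their procedure to a closed Riemannian manifold $M$ of dimension $d$. The asymptotic normality theorem of [9] assumes that the smoothers have error $o_p(n^{-1/4})$.

No smoother achieves this uniformly over functions with $q\le d/2$ bounded derivatives [15]. For least squares that is no obstacle. The bias of the slope involves only the approximation errors of a linear smoother, and undersmoothed series estimators are root-$n$ normal for $q>d/4$ [6]. One might therefore expect that the rate assumption of [9] could be removed.

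The aim of this paper is to show that it cannot. In an explicit Gaussian model with $p\ge3$, the *variance* of every regular smoother with bounded influence becomes *bias* of the slope. This bias has the same sign as the smoothing bias, so the two never cancel. It affects coefficients whose true value is zero.

The closest earlier results concern the nonlinearity bias of two-step estimators. Cattaneo and Jansson [4] and Newey and Robins [13] study it for kernel and spline first steps. McGrath and Mukherjee [12] prove lower bounds for wavelet-based estimators of an expected conditional covariance. In those settings the bias comes from the functional and is already present with linear smoothers. Here it vanishes for linear smoothers, and is forced by a property shared by robust ones. Chen, Syrgkanis and Austern [5] give sufficient conditions for normality with stable first steps. The black-box theory of [1, 7, 10] studies worst cases over nuisance functions compatible with given error levels, and does not imply that a particular smoother fails.

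Section 2 describes the estimators and the model, and Section 3 states the general lower bound. Section 4 treats the smoother of [9] with a data-driven bandwidth, a case left open there. Section 5 gives a modification that escapes the bound. The Appendix contains the proofs.

## 2 The model and the estimators

### 2.1 Three-step estimators

Throughout, $M$ is closed, connected and scaled to have volume one. The observations are i.i.d., and $t_i$ is uniform on $M$. On $\mathbb R^n$ we write $\langle u,u'\rangle_n=n^{-1}\sum_iu_iu_i'$, with norm $\|\cdot\|_n$.

A *smoother* is a measurable map $S:\mathbb R^n\to\mathbb R^n$ from observed to fitted values. It may depend on $n$ and on $\mathbf t=(t_1,\dots,t_n)$. The procedure of [2, 9] is the following.

**Step 1.** Apply $S$ to the response and to each linear covariate. Call the residuals $\widehat r_i$ and $\widehat{\boldsymbol\eta}_i$.

**Step 2.** Given a score $\psi_1$, a weight $w_1$ and a scale estimate $s_n$, let $\widehat{\boldsymbol\beta}$ solve $\Lambda(\widehat{\boldsymbol\beta},s_n)=0$, where
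$$\Lambda(\mathbf b,s)=\frac1n\sum_{i=1}^n\psi_1\Big(\frac{\widehat r_i-\mathbf b^T\widehat{\boldsymbol\eta}_i}{s}\Big)\Phi(\widehat{\boldsymbol\eta}_i),\qquad \Phi(\mathbf u)=w_1(\|\mathbf u\|)\mathbf u .$$

**Step 3.** Estimate $g$ from the fitted values and $\widehat{\boldsymbol\beta}$. This step plays no role below.

Put $\boldsymbol\eta=\mathbf x-E(\mathbf x|t)$. For Step 2 we assume:

- **G1.** $\psi_1$ is odd, $\psi_1'$ is bounded and Lipschitz, and $u\psi_1''(u)$ is essentially bounded.
- **G2.** $\Phi$ has a bounded and uniformly continuous derivative.
- **G3.** $s_n\to\sigma>0$ in probability, and $A=E\psi_1'(\varepsilon/\sigma)\,E\{\Phi(\boldsymbol\eta)\boldsymbol\eta^T\}$ is nonsingular.

These conditions follow from A1–A3 and A6 of [9]. They also allow $w_1\equiv1$, with the bisquare or the least squares score. The limit stated in Theorem 3.2.1 of [9] is
$$\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{\mathcal D}N(0,V),\qquad V=\sigma^2E\psi_1^2(\varepsilon/\sigma)\,A^{-1}E\{\Phi(\boldsymbol\eta)\Phi(\boldsymbol\eta)^T\}A^{-1}. \tag{2}$$
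The entropy integral used in its proof converges only for $d=1$. Nothing below relies on that theorem.

### 2.2 A Gaussian family

Let $p\ge3$, and let $Z_0,\dots,Z_p$ be independent standard normal variables, independent of $t$. Set
$$\eta_1=\tfrac13(2Z_1+Z_2+2Z_3),\qquad \eta_a=Z_a\ \ (2\le a\le p),\qquad \varepsilon=\tfrac45Z_0 .$$
For a bounded function $\phi$ on $M$, possibly depending on $n$, the model $P_\phi$ is
$$x_a=\phi(t)+\eta_a\quad(1\le a\le p),\qquad y=\tfrac35x_1+\tfrac25\phi(t)+\varepsilon .$$
This is (1) with $\boldsymbol\beta=(3/5,0,\dots,0)^T$ and no outliers. Since $y=\phi(t)+\eta_0$ with $\eta_0=\frac35\eta_1+\varepsilon$, every variable equals $\phi(t)$ plus standard normal noise. We will use the contrast $\mathbf v=(0,2,-1,0,\dots,0)^T$, for which $\mathbf v^T\boldsymbol\beta=0$.

## 3 Asymptotic results

### 3.1 A lower bound under bounded influence

Let $e,e'\sim N(0,I_n)$ be independent of each other and of $\mathbf t$. The error of the smoother is
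$$\widehat\Gamma(e)=S(\phi(\mathbf t)+e)-\phi(\mathbf t).$$
To avoid moment assumptions on $S$, we place the conditions on a leading term $\Gamma(e)$, a function of $(\mathbf t,e)$ that may be $\widehat\Gamma(e)$ itself. Its mean squared error is $\tau_n^2=E\|\Gamma(e)\|_n^2$. The constants $\rho$ and $\gamma$ below do not depend on $n$.

- **R1.** $0<\tau_n\to0$, $\max_i|\widehat\Gamma_i|=o_p(1)$, $\|\widehat\Gamma-\Gamma\|_n=o_p(\tau_n)$, and $\|\Gamma\|_n^2/\tau_n^2$ is uniformly integrable.
- **R2.** $n^{-1}\sum_iE\operatorname{Var}\{\Gamma_i\mid\mathbf t,(e_j)_{j\ne i}\}=o(\tau_n^2)$.
- **R3.** For some $\rho\in(0,1)$, $E\|\Gamma(e)-\Gamma(\rho e+\sqrt{1-\rho^2}\,e')\|_n^2\le\tau_n^2$.
- **R4.** Let $\mathbf 1_j$ be the $j$th unit vector and $I_j(z)=E\{\Gamma(e+z\mathbf 1_j)-\Gamma(e)\mid\mathbf t\}$. For some $\gamma<\infty$,
$$\sup_{z\in\mathbb R}\sum_{j=1}^nE\|I_j(z)\|_n^2\le\gamma^2\tau_n^2 .$$

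**Remark 3.1.1.** Condition R2 says that a fitted value depends little on its own observation, and R3 says that the fit is stable under small perturbations of the noise. Condition R4 is bounded influence, since $I_j(z)$ is the mean effect of adding $z$ to observation $j$. It is a finite-sample analogue of the self-standardized sensitivity in [8].

Conditions R2–R4 hold for every leading term of the usual form
$$\Gamma_i=B_i+\sum_jk_{ij}U(e_j). \tag{3}$$
Here $B_i$ and $k_{ij}$ are functions of $\mathbf t$ with $E\sum_ik_{ii}^2=o(n\tau_n^2)$, and $U$ is a fixed bounded function with $EU(e_1)=0<EU^2(e_1)$. Indeed, R2 is immediate, R3 holds for $\rho$ near one, and R4 holds with $\gamma^2=\sup U^2/EU^2(e_1)$. The weights may have either sign and may come from cross-fitting. The theorem itself does not require (3).

**Theorem 3.1.1.** *Under $P_\phi$, assume G1–G3 and R1–R4, and let $\widehat{\boldsymbol\beta}$ be any solution in Step 2.*

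*a) There is $c>0$ such that*
$$\liminf_{n\to\infty}P\big\{\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\ge c\,(n^{-1/2}+\tau_n^2)\big\}>0 .$$

*b) If $\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)$ has a centered normal limit, then $\tau_n=o(n^{-1/4})$, and hence $\|\widehat\Gamma\|_n=o_p(n^{-1/4})$.*

**Remark 3.1.2.** Three covariates provide a contrast in which the terms linear in the smoothing error are centered, whatever $\psi_1$ and $w_1$ are. We make no claim for $p\le2$, or for procedures that use different smoothers for different variables.

### 3.2 Smoothness classes

For an integer $q\ge1$, let $\mathcal F_q=\{\phi\in C^q(M):\max_{0\le k\le q}\|\nabla^k\phi\|_\infty\le1\}$. Thus $\mathcal F_1$ is the class $\mathcal F(M)$ of [9].

**Corollary 3.2.1.** *Suppose that G1–G3 and R1–R4 hold under $P_{\phi_n}$ for every sequence $\phi_n\in\mathcal F_q$. Then, for some such sequence and some $c>0$,*
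$$\liminf_{n\to\infty}P_{\phi_n}\big\{\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\ge c\,n^{-2q/(2q+d)}\big\}>0 .$$
*Along this sequence, (2) fails if $d\ge2q$, and root-$n$ consistency fails if $d>2q$.*

For these smoothers, therefore, (2) can hold uniformly over $\mathcal F(M)$ only when $M$ is a curve.

## 4 Bandwidth Selection

The smoother of [9] uses the weights
$$k_{ij}=\frac{K(\operatorname{dist}(t_i,t_j)/h)}{nh^d\,\theta_{t_i}(t_j)},\qquad w_{ij}=\frac{k_{ij}}{\sum_lk_{il}},$$
where $\theta$ is the volume density function. The fitted value $S_i(z)$ solves
$$\sum_jw_{ij}\Psi\big((z_j-S_i(z))/\widehat\sigma_i\big)=0, \tag{4}$$
where $\widehat\sigma_i$ is the MAD of the distribution with mass $w_{ij}$ at $z_j$. Ties and degenerate cases are settled by a fixed measurable rule. We assume:

- **K1.** $\Psi$ is odd, nondecreasing, bounded, Lipschitz and not identically zero.
- **K2.** $K\ge0$ is bounded and supported in $[0,1]$, and $\int_{\mathbb R^d}K(\|u\|)\,du=1$.
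- **K3.** The candidate bandwidths form a finite nonrandom set $\mathcal H_n$ with
$$\sum_{h\in\mathcal H_n}\Big(h+\frac{\log n}{nh^d}\Big)\to0 .$$

**Remark 4.1.** Conditions K1 and K2 follow from H1 and H6 of [9], after normalizing $K$. For a single bandwidth, K3 is their H7. It also holds for any geometric grid with fixed ratio whose endpoints satisfy H7.

**Proposition 4.1.** *Under K1–K3 with a single bandwidth, the smoother (4) satisfies R1–R4 for every sequence $\phi_n\in\mathcal F_1$. The same is true if $\widehat\sigma_i$ is replaced by a positive constant.*

For this smoother the bias can be computed. Let $Z$ be standard normal, let $\varsigma$ be its MAD, and let $H_k$ be the orthonormal Hermite polynomials. Define
$$U(z)=\frac{\Psi(z/\varsigma)}{E\{Z\Psi(Z/\varsigma)\}},\qquad c_k=\Big\{\frac35-\Big(\frac35\Big)^k\Big\}\frac{2^k-2}{3^k}.$$
Then $c_0=2/5$, $c_1=0$, and $c_k\ge\frac3{25}(2/3)^k$ for $k\ge2$. With $\mu_2=\int u_1^2K(\|u\|)\,du$ and $\Delta$ the Laplace–Beltrami operator, put
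$$C_1=\frac{\mu_2^2}{10}\int_M(\Delta\phi)^2,\qquad C_2=\int K^2(\|u\|)\,du\;\sum_{k\ge2}c_k\,[E\{U(Z)H_k(Z)\}]^2 .$$
We have $C_1>0$ if $\phi$ is not constant. We always have $C_2>0$, because a bounded nonconstant function is not affine.

**Theorem 4.1.** *Fix a nonconstant $\phi\in C^2(M)$. Under $P_\phi$, assume G1–G3 and K1–K3. Let $\widehat h\in\mathcal H_n$ depend on the data in any measurable way, and let $\widehat{\boldsymbol\beta}$ be a consistent solution in Step 2 computed with $\widehat h$. Then*
$$\mathbf v^T\widehat{\boldsymbol\beta}=L_n+\{1+o_p(1)\}\Big(C_1\widehat h^4+\frac{C_2}{n\widehat h^d}\Big)+o_p(n^{-1/2}), \tag{5}$$
*where $L_n=\sigma\mathbf v^TA^{-1}n^{-1}\sum_i\psi_1(\varepsilon_i/\sigma)\Phi(\boldsymbol\eta_i)$. Consequently:*

*a) $\sqrt n\,\mathbf v^T\widehat{\boldsymbol\beta}\xrightarrow{\mathcal D}N(0,\mathbf v^TV\mathbf v)$ if and only if $n\widehat h^8\to0$ and $n\widehat h^{2d}\to\infty$ in probability. Such bandwidths exist exactly when $d\le3$.*

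*b) If $d\ge5$, then $P\{\mathbf v^T\widehat{\boldsymbol\beta}\ge c\,n^{-4/(d+4)}\}\to1$ for every*
$$c<C_*=(1+d/4)\,C_2^{4/(d+4)}(4C_1/d)^{d/(d+4)} .$$
*The bandwidth $h=\{dC_2/(4C_1n)\}^{1/(d+4)}$ gives $n^{4/(d+4)}\mathbf v^T\widehat{\boldsymbol\beta}\to C_*$ in probability.*

**Remark 4.2.** The theorem covers the robust cross-validation rule of [9], minimized over $\mathcal H_n$. For $d\ge5$, the Wald test based on (2) rejects the true hypothesis $\beta_2=\beta_3=0$ with probability tending to one. Neither $C_1$ nor $C_2$ depends on Step 2. These are statements about rates, and $C_2$ is small when $U$ is nearly linear.

## 5 A modified estimator

Let $X$ be the matrix with rows $\mathbf x_i^T$. A linear smoother applied to $\mathbf y-X\mathbf b$ returns the corresponding combination of the separate fits, but a robust one does not. This suggests smoothing $\mathbf y-X\mathbf b$ directly, as profile methods do [3], and solving
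$$\widetilde\Lambda(\mathbf b,s_n)=\frac1n\sum_i\psi_1\Big(\frac{y_i-\mathbf b^T\mathbf x_i-S_i(\mathbf y-X\mathbf b)}{s_n}\Big)\Phi(\widehat{\boldsymbol\eta}_i)=0. \tag{6}$$
Here $S$ is (4) with $\widehat\sigma_i=1$. We assume:

- **M1.** Model (1) holds with $\mathbf x=\boldsymbol\phi(t)+\boldsymbol\eta$, where $g$ and the components of $\boldsymbol\phi$ belong to $\mathcal F_1$ and may depend on $n$. The variables $t,\boldsymbol\eta,\varepsilon$ are independent. The laws of $\boldsymbol\eta$ and $\varepsilon$ are fixed and symmetric about the origin, and $E\|\boldsymbol\eta\|^2<\infty$.
- **M2.** $\psi_1$, $u\psi_1'(u)$ and $\Phi$ are bounded. The score $\Psi$ is odd and bounded, with a positive, bounded and Lipschitz derivative.

**Theorem 5.1.** *Assume M1, M2, G1–G3, K2, and K3 for a single bandwidth $h$. With probability tending to one, (6) has a solution $\widetilde{\boldsymbol\beta}$ satisfying*
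$$\widetilde{\boldsymbol\beta}-\boldsymbol\beta=\frac\sigma nA^{-1}\sum_i\psi_1(\varepsilon_i/\sigma)\Phi(\boldsymbol\eta_i)+O_p(h^2)+o_p(n^{-1/2}).$$

Take $h^d=(\log n)^2/n$. Then $\widetilde{\boldsymbol\beta}$ has the limit (2) for $d\le3$, and its error is $o_p(n^{-2/(d+2)})$ for every $d\ge3$. On a three-dimensional manifold, the same smoother thus gives a root-$n$ estimator in (6), while in the three-step procedure its worst-case error over $\mathcal F(M)$ is at least of order $n^{-2/5}$.

## A Appendix

The letters $c,C$ denote positive constants that do not depend on $n$ or $h$.

### A.1 Expansion of the estimating function

Under $P_\phi$, the covariance matrix $\Sigma_\eta$ of $\boldsymbol\eta=(\eta_1,\dots,\eta_p)^T$ is nonsingular and satisfies $\Sigma_\eta\mathbf v=\mathbf v$. Reflection across $\mathbf v^\perp$ therefore preserves the law of $\boldsymbol\eta$. It fixes $\eta_1$ and $\|\boldsymbol\eta\|$, and changes the sign of $\Phi_v=\mathbf v^T\Phi$. Hence
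$$E\{\Phi_v(\boldsymbol\eta)\mid\eta_1\}=0,\qquad A\mathbf v=\lambda\mathbf v,\qquad E\psi_1'(\varepsilon/\sigma)\,E\nabla\Phi_v(\boldsymbol\eta)=\Sigma_\eta^{-1}A\mathbf v=\lambda\mathbf v \tag{7}$$
for some $\lambda\ne0$. The last identity uses Gaussian integration by parts. Note that $A$ is symmetric.

For $0\le a\le p$, let $\widehat\Gamma^a$ and $\Gamma^a$ be $\widehat\Gamma$ and $\Gamma$ evaluated at $(\eta_{ia})_{i\le n}$. Put $N^2=\sum_{a=0}^p\|\widehat\Gamma^a\|_n^2$ and
$$T_1(s)=\frac1n\sum_i\psi_1(\varepsilon_i/s)\Phi(\boldsymbol\eta_i),$$
$$Q(\Gamma)=\frac1{n\sigma}\sum_i\psi_1'(\varepsilon_i/\sigma)\big(\Gamma_i^0-\tfrac35\Gamma_i^1\big)\sum_{a=1}^p\partial_a\Phi_v(\boldsymbol\eta_i)\,\Gamma_i^a .$$

**Lemma A.1.** *Assume G1–G3 under $P_\phi$. Let the smoother be selected, by any rule, from a finite nonrandom family indexed by $h$, for which $\max_{h,a,i}|\widehat\Gamma^a_{h,i}|=o_p(1)$ and $\sum_hN_h^2=o_p(1)$. Then, for the selected smoother:*

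*a) $\mathbf v^T\Lambda(\boldsymbol\beta,s_n)=\mathbf v^TT_1(\sigma)+Q(\widehat\Gamma)+o_p(N^2+n^{-1/2})$.*

*b) There are scalars $\chi_n=1+o_p(1)$ such that, uniformly for $\|\mathbf b-\boldsymbol\beta\|\le1$,*
$$-\partial_{\mathbf b}\Lambda(\mathbf b,s_n)=\chi_nA/\sigma+O_p(1)\big(n^{-1/2}+N+\|\mathbf b-\boldsymbol\beta\|\big).$$

*Proof.* a) Let $J=[\sigma/2,2\sigma]$. Every absolutely continuous $F$ satisfies
$$\sup_J|F|^2\le C\int_J(|F|^2+|F'|^2). \tag{8}$$
With $D=\widehat\Gamma^0-\frac35\widehat\Gamma^1$ we have $\widehat r_i-\boldsymbol\beta^T\widehat{\boldsymbol\eta}_i=\varepsilon_i-D_i$. Define
$$\alpha_i(s)=\psi_1((\varepsilon_i-D_i)/s)-\psi_1(\varepsilon_i/s),\qquad \boldsymbol\zeta_i=\Phi(\widehat{\boldsymbol\eta}_i)-\Phi(\boldsymbol\eta_i).$$
Then $\Lambda(\boldsymbol\beta,s)=T_1+T_2+T_3+T_4$, where
$$T_2=\frac1n\sum_i\psi_1(\varepsilon_i/s)\boldsymbol\zeta_i,\qquad T_3=\frac1n\sum_i\alpha_i(s)\Phi(\boldsymbol\eta_i),\qquad T_4=\frac1n\sum_i\alpha_i(s)\boldsymbol\zeta_i . \tag{9}$$

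The summands of $T_1'(s)$ are independent and centered. So, on $\{s_n\in J\}$,
$$\|T_1(s_n)-T_1(\sigma)\|^2\le|s_n-\sigma|\int_J\|T_1'\|^2=o_p(1/n).$$

Fix $h$. Given $\mathbf t$ and all the $\boldsymbol\eta_i$, the summands of $T_2$ and $T_2'$ are independent and centered. By (8), the conditional mean of $\sup_J\|T_2\|^2$ is at most $Cn^{-1}\sum_{a\ge1}\|\widehat\Gamma^a\|_n^2$.

Next condition on $\mathbf t$ and all the pairs $(\eta_{i1},\varepsilon_i)$. This fixes $D$, and $|\alpha_i|+|\alpha_i'|\le C|D_i|$ on $J$ by G1. The variables $\Phi_v(\boldsymbol\eta_i)$ are conditionally independent, and are centered by (7). Their conditional variances are bounded, because $w_1$ is bounded and $\mathbf v^T\boldsymbol\eta$ is independent of $\eta_1$. So the conditional mean of $\sup_J|\mathbf v^TT_3|^2$ is at most $C\|D\|_n^2/n$.

Summing these two bounds over $h$ shows that $T_2$ and $\mathbf v^TT_3$ are $o_p(n^{-1/2})$, uniformly in $h$ and $s\in J$.

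Finally, G1 and G2 give, uniformly in $i$ and $h$,
$$\alpha_i(s_n)=-\{\sigma^{-1}\psi_1'(\varepsilon_i/\sigma)+o_p(1)\}D_i,\qquad \boldsymbol\zeta_i=-\sum_{a\ge1}\{\partial_a\Phi(\boldsymbol\eta_i)+o_p(1)\}\widehat\Gamma_i^a . \tag{10}$$
Hence $\mathbf v^TT_4(s_n)=Q(\widehat\Gamma)+o_p(N^2)$.

b) Let $A_n(s)=(ns)^{-1}\sum_i\psi_1'(\varepsilon_i/s)\Phi(\boldsymbol\eta_i)\boldsymbol\eta_i^T$. With probability tending to one,
$$\|\partial_{\mathbf b}\Lambda(\mathbf b,s_n)+A_n(s_n)\|\le\frac Cn\sum_i(1+\|\boldsymbol\eta_i\|)^3\Big(\sum_a|\widehat\Gamma_i^a|+\|\mathbf b-\boldsymbol\beta\|\Big).$$
By Cauchy–Schwarz this is $O_p(1)(N+\|\mathbf b-\boldsymbol\beta\|)$. By (8), $\sup_J\|A_n-EA_n\|=O_p(n^{-1/2})$. The matrix $EA_n(s)$ is a scalar multiple of $A$, is continuous in $s$, and equals $A/\sigma$ at $s=\sigma$. ∎

### A.2 Hermite expansion of a smoother

We use Mehler's formula, the classical reason why nonlinear transformations weaken Gaussian correlations [11]. Given $\mathbf t$, expand $\Gamma(e)=\sum_\nu\Gamma^{[\nu]}\prod_jH_{\nu_j}(e_j)$ over multi-indices $\nu$. Put $W_k=\sum_{|\nu|=k}E\|\Gamma^{[\nu]}\|_n^2$, so that $\sum_kW_k=\tau_n^2$. If the pairs $(e_j,\widetilde e_j)$ are i.i.d. standard bivariate normal with correlation $\varrho$, the formula gives
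$$E\langle\Gamma(e),\Gamma(\widetilde e)\rangle_n=\sum_kW_k\varrho^k. \tag{11}$$

**Lemma A.2.** *Let $\Xi_n=E\langle\Gamma^0-\frac35\Gamma^1,\,2\Gamma^2-\Gamma^3\rangle_n$. Then $\Xi_n=\sum_kc_kW_k$. Under R3 and R4, $\Xi_n\ge c\tau_n^2$, where $c>0$ depends only on $\rho$ and $\gamma$.*

*Proof.* The correlations of $\eta_0$ with $\eta_2,\eta_3$ are $1/5,2/5$, and those of $\eta_1$ are $1/3,2/3$. By (11), the coefficient of $W_k$ in $\Xi_n$ is
$$(2-2^k)5^{-k}-\tfrac35(2-2^k)3^{-k}=c_k .$$

By R3 and (11), $\sum_kW_k\rho^k\ge\tau_n^2/2$. Choose $k_0$ with $\rho^{k_0}\le1/8$, and let $c_*=\min\{c_k:k\le k_0,\ k\ne1\}>0$. Then
$$\tau_n^2/2\le W_1+\Xi_n/c_*+\tau_n^2/8 .$$
So either $\Xi_n\ge c_*\tau_n^2/8$, and we are done, or $W_1\ge\tau_n^2/4$.

In the second case, use $\exp(ze_j-z^2/2)=\sum_kz^kH_k(e_j)/\sqrt{k!}$ to write
$$I_j(z)=\sum_{k\ge1}\Gamma^{[k\mathbf 1_j]}z^k/\sqrt{k!}.$$
We have $\sum_jE\|\Gamma^{[k\mathbf 1_j]}\|_n^2\le W_k$, with equality for $k=1$. For $z>0$, R4 and the Minkowski and Cauchy–Schwarz inequalities give
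$$z\sqrt{W_1}\le\gamma\tau_n+\sum_{k\ge2}z^k\sqrt{\frac{W_k}{k!}}\le\gamma\tau_n+\sqrt{\Xi_n}\Big(\sum_{k\ge2}\frac{z^{2k}}{c_kk!}\Big)^{1/2}\le\gamma\tau_n+3\exp(3z^2/4)\sqrt{\Xi_n}.$$
The choice $z=2\gamma+2$ yields $\Xi_n\ge\frac19\exp\{-6(\gamma+1)^2\}\,\tau_n^2$. ∎

### A.3 Proofs of Theorem 3.1.1 and Corollary 3.2.1

*Proof of the theorem.* a) Put $\ell_n=n^{-1/2}+\tau_n^2$ and $X_n=\mathbf v^TT_1(\sigma)+Q(\Gamma)$. The factors $\psi_1'$ and $\partial_a\Phi_v$ in $Q$ are bounded. Hence R1 and Lemma A.1, applied to a single smoother, give
$$\mathbf v^T\Lambda(\boldsymbol\beta,s_n)=X_n+o_p(\ell_n). \tag{12}$$
Since $|Q(\Gamma)|\le C\sum_a\|\Gamma^a\|_n^2$, the sequence $X_n/\ell_n$ is uniformly integrable.

Let $\overline\Gamma_i=E\{\Gamma_i\mid\mathbf t,(e_j)_{j\ne i}\}$. By R2 and Cauchy–Schwarz, replacing $\Gamma$ by $\overline\Gamma$ changes $EQ(\Gamma)$ and $\Xi_n$ by $o(\tau_n^2)$. The vector $(\overline\Gamma{}_i^a)_{0\le a\le p}$ is independent of $(\varepsilon_i,\boldsymbol\eta_i)$. Therefore (7) gives
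$$EX_n=(\lambda/\sigma)\,\Xi_n+o(\tau_n^2).$$
By Lemma A.2, $|EX_n|\ge c\tau_n^2$ for large $n$. The central limit theorem gives $E|X_n|\ge cn^{-1/2}-C\tau_n^2$. Together these imply $E|X_n|\ge c\ell_n$, with a smaller $c$. By uniform integrability, $P(|X_n|\ge c\ell_n)\ge c$ after decreasing $c$ again.

Since $\Lambda(\widehat{\boldsymbol\beta},s_n)=0$, with probability tending to one we have
$$\|\Lambda(\boldsymbol\beta,s_n)\|\le C\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\,\frac1n\sum_i\|\widehat{\boldsymbol\eta}_i\|^2\le C'\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\| .$$
With (12), this proves a).

b) By a), $\sqrt n\tau_n^2$ is bounded. By Lemma A.1 b) and (12), $\sqrt nX_n$ has a centered normal limit. It is uniformly integrable, so $\sqrt n\,EX_n\to0$. Hence $\sqrt n\tau_n^2\to0$. ∎

*Proof of the corollary.* It suffices to find $\phi_n$ with $\tau_n^2\ge cn^{-2q/(2q+d)}$ for large $n$. We use the standard hypercube argument.

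Let $h=n^{-1/(2q+d)}$. In a fixed chart take $L\asymp h^{-d}$ disjointly supported translates $f_l$ of a smooth bump of width $h$ and height $ch^q$. For small $c$, every function $\sum_l\xi_lf_l$ with $\xi_l=\pm1$ lies in $\mathcal F_q$. By Bernstein's inequality, with probability tending to one, all the sums $a_l=\sum_if_l^2(t_i)$ lie in a fixed interval $[a_-,a_+]\subset(0,\infty)$.

Fix such a design and draw the signs uniformly. Guess $\xi_l$ by the sign of $\sum_iS_if_l(t_i)$. Even if the other signs were known, this would be a test between $N(\sqrt{a_l},1)$ and $N(-\sqrt{a_l},1)$. So the guess is wrong with probability at least $\pi_0=P(Z>\sqrt{a_+})$. With probability at least $\pi_0/2$, at least $\pi_0L/2$ guesses are wrong. Each wrong guess contributes at least $a_-/n$ to $\|\widehat\Gamma\|_n^2$, and $L/n\asymp h^{2q}$.

Averaging over the design, some choice of signs has $P(\|\widehat\Gamma\|_n^2\ge ch^{2q})\ge\pi_0/4$ for large $n$. Since $\|\widehat\Gamma\|_n=O_p(\tau_n)$, the claim follows. ∎

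### A.4 Proof of Proposition 4.1

Write $m=nh^d$ and $\delta_h=h+\sqrt{\log n/m}$. By K3, $\sum_h\delta_h^2\to0$, and $\mathcal H_n$ eventually has at most $n$ elements. We have $k_{ij}\le C/m$. For $j\ne i$ and bounded $f$, normal coordinates give
$$nE\{k_{ij}f(t_j)\mid t_i\}=\int K(\|u\|)f(\exp_{t_i}hu)\,du. \tag{13}$$

By Bernstein's inequality, with probability tending to one, the following hold uniformly in $i$ and $h$. The ball of radius $2h$ about $t_i$ contains at most $Cm$ design points, and
$$\sum_jk_{ij}=1+O(\delta_h),\qquad m\sum_{j\ne i}k_{ij}^2=\int K^2(\|u\|)\,du+O(\delta_h). \tag{14}$$
We call such designs *regular*.

We also use the following maximal inequality [16, Theorems 2.6.7 and 2.14.1]. For i.i.d. observations $O_j$ and a pointwise measurable VC-subgraph class with envelope $F$,
$$E\sup_f\Big|\sum_{j\le n}\{f(O_j)-Ef(O_j)\}\Big|^2\le Cn\,EF^2(O_1), \tag{15}$$
where $C$ depends only on the VC index.

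**Lemma A.3.** *Assume K1–K3 and $\|\nabla\phi\|_\infty\le C$. There are functions $B_h$ on $M$, with $|B_h|\le Ch$, and events $\mathcal E_n$ with $P(\mathcal E_n)\to1$, such that the following holds. Put*
$$\Gamma_i=B_h(t_i)+\sum_{j\ne i}k_{ij}U(e_j).$$
*For every $h\in\mathcal H_n$, we have $\max_i|\widehat\Gamma_i|\le C\delta_h$ on $\mathcal E_n$, and*
$$E\big(\|\widehat\Gamma-\Gamma\|_n^2\,1_{\mathcal E_n}\big)\le C\delta_h^2/m .$$
*For fixed $\phi\in C^2(M)$, $B_h=\frac12\mu_2h^2\Delta\phi+o(h^2)$ uniformly on $M$.*

*Proof.* Fix $i$ and condition on $t_i$. Put $z_{ij}=e_j+\phi(t_j)-\phi(t_i)$. Let $F_i$ be the distribution function of $Z+\vartheta$, where $\vartheta=\phi(\exp_{t_i}hu)-\phi(t_i)$ and $u$ has density $K(\|u\|)$, independently of $Z$. Note that $|\vartheta|\le Ch$. Define
$$\kappa_i=\sup_z\Big|\sum_jk_{ij}1\{z_{ij}\le z\}-F_i(z)\Big| .$$
The term $j=i$ is $O(1/m)$, so (13) and (15) give $E\kappa_i^2\le C/m$. Let $\mathcal E_n$ be the event that $\kappa_i\le C\sqrt{\log n/m}$ for all $i$ and $h$. Bernstein's inequality at the quantiles of $F_i$ of orders $l/n$, monotonicity and a union bound give $P(\mathcal E_n)\to1$. We work on $\mathcal E_n$.

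The distribution with masses $w_{ij}$ at $z_{ij}$ is within Kolmogorov distance $2\kappa_i$ of $F_i$. The density of $F_i$ is bounded, and is bounded below on $[-2,2]$. So the medians of the two distributions differ by at most $C\kappa_i$, and then so do their MADs. If $\varsigma_i$ is the MAD of $F_i$, we obtain $|\widehat\sigma_i-\varsigma_i|\le C\kappa_i$. In the same way, $|\varsigma_i-\varsigma|\le Ch$.

The function $\ell(a,s)=E\Psi((Z+a)/s)$ is smooth, and is odd and strictly increasing in $a$. Also $\omega=\partial_a\ell(0,\varsigma)=E\{Z\Psi(Z/\varsigma)\}>0$. Put
$$\overline\Psi_i(a,s)=\int\Psi((z-a)/s)\,dF_i(z)=E\,\ell(\vartheta-a,s).$$
Let $B_i=B_h(t_i)$ be the zero of $\overline\Psi_i(\cdot,\varsigma_i)$, so that $|B_i|\le Ch$. Integration by parts in (4) gives $|\overline\Psi_i(\widehat\Gamma_i,\widehat\sigma_i)|\le C\kappa_i$. By monotonicity, $|\widehat\Gamma_i|\le C\delta_h$.

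On the box $|a|,|s-\varsigma|\le C\delta_h$ we have $\partial_a\overline\Psi_i=-\omega+O(\delta_h)$. We also have $\partial_s\overline\Psi_i=O(\delta_h)$ there, because $\ell(0,s)=0$. The mean value theorem gives first $|\widehat\Gamma_i-B_i|\le C\kappa_i$, and then
$$\overline\Psi_i(\widehat\Gamma_i,\widehat\sigma_i)=-\omega(\widehat\Gamma_i-B_i)+O(\delta_h\kappa_i). \tag{16}$$

Let $Y_i$ be the supremum over the box of
$$\Big|\sum_{j\ne i}k_{ij}\big\{\Psi((z_{ij}-a)/s)-\Psi(e_j/\varsigma)\big\}-\frac{n-1}n\overline\Psi_i(a,s)\Big| .$$
The expression inside the absolute value is centered by (13). Since $\Psi$ is monotone, its summands form a VC-subgraph class of bounded index [16, Lemmas 2.6.15 and 2.6.18]. An envelope is $C\delta_hk_{ij}(1+|e_j|)$, so (15) gives $EY_i^2\le C\delta_h^2/m$. By (4) and (16),
$$|\widehat\Gamma_i-\Gamma_i|\le C(\delta_h\kappa_i+Y_i+1/m),$$
which proves the mean square bound.

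Finally, $\ell(a,s)=a\,\partial_a\ell(0,s)+O(|a|^3)$ gives $B_i=E\vartheta+O(h^3)$. Taylor's formula in normal coordinates yields the last assertion. ∎

For a constant scale the same proof applies, with $\widehat\sigma_i=\varsigma_i=\varsigma$ equal to that constant.

The leading term in Lemma A.3 has the form (3) with zero diagonal, so R2–R4 hold. Since $c/m\le\tau_n^2\le C(h^2+1/m)$, the lemma gives all of R1 except uniform integrability. For that, note that the $B_i$ are i.i.d. and $U$ is bounded and centered, so
$$E\|\Gamma\|_n^4\le C\Big\{(EB_1^2)^2+\frac{EB_1^4}n+E\Big(\sum_{j\ne1}k_{1j}^2\Big)^2\Big\}\le C\Big(\tau_n^4+\frac{\tau_n^2}n+\frac1{m^2}\Big)\le C\tau_n^4 .$$
This proves the proposition. ∎

### A.5 Proof of Theorem 4.1

Put $r_h=h^4+1/m$, and take $\Gamma$ from Lemma A.3. By K3,
$$\sum_hr_h\to0,\qquad \sum_h\frac1{nr_h}\le\sum_hh^d\to0. \tag{17}$$
Let $\mathbf d_{ia}$ be the derivative of $\psi_1((u_0-\boldsymbol\beta^T\mathbf u)/\sigma)\Phi(\mathbf u)$ with respect to $u_a$ at $(\eta_{i0},\boldsymbol\eta_i)$. It is square integrable, and is centered by symmetry. Define $\mathbf D_h=n^{-1}\sum_i\sum_{a=0}^p\mathbf d_{ia}\Gamma_i^a$.

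Condition on a regular design. Then $E(\Gamma_i^4\mid\mathbf t)\le Cr_h^2$ and $\sum_ik_{il}\le C$ for every $l$. Resampling $(\varepsilon_l,\boldsymbol\eta_l)$ leaves $\Gamma_l^a$ unchanged, and changes every other $\Gamma_i^a$ by at most $Ck_{il}$. In conditional $L^2$ norm, it therefore changes $Q(\Gamma)$ and $\|\Gamma^a\|_n^2$ by at most $C\sqrt{r_h}/n$, and $\mathbf D_h$ by at most $C/n$. The Efron–Stein inequality and $E(\mathbf D_h\mid\mathbf t)=0$ give
$$\operatorname{Var}\{Q(\Gamma)\mid\mathbf t\}+\operatorname{Var}\{\|\Gamma^a\|_n^2\mid\mathbf t\}\le Cr_h/n,\qquad E(\|\mathbf D_h\|^2\mid\mathbf t)\le C/n .$$

Apply Markov's inequality and sum over $h$, using (17) and Lemma A.3. Uniformly in $h\in\mathcal H_n$, we obtain
$$Q(\Gamma)=E\{Q(\Gamma)\mid\mathbf t\}+o_p(n^{-1/2}),\qquad \mathbf D_h=o_p(\sqrt{r_h}),$$
$$\|\Gamma^a\|_n^2=O_p(r_h),\qquad \|\widehat\Gamma^a-\Gamma^a\|_n^2=o_p(r_h).$$
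By (7) and the identity in Lemma A.2, applied conditionally on $\mathbf t$,
$$\frac\sigma\lambda E\{Q(\Gamma)\mid\mathbf t\}=\frac25\|B_h(\mathbf t)\|_n^2+\frac1n\sum_{i\ne j}k_{ij}^2\sum_{k\ge2}c_k[E\{U(Z)H_k(Z)\}]^2 .$$
By (14), Lemma A.3 and the law of large numbers, the right side is $C_1h^4+C_2/m+o_p(r_h)$, uniformly in $h$. The hypotheses of Lemma A.1 are now verified. Writing $r=r_{\widehat h}$, its part a) gives
$$\frac\sigma\lambda\mathbf v^T\Lambda(\boldsymbol\beta,s_n)=L_n+C_1\widehat h^4+\frac{C_2}{n\widehat h^d}+o_p(r+n^{-1/2}). \tag{18}$$

For the whole vector, (9), (10) and $n^{-1/2}=o_p(\sqrt r)$ give
$$\Lambda(\boldsymbol\beta,s_n)=T_1(s_n)-\mathbf D_{\widehat h}+o_p(\sqrt r)=o_p(\sqrt r).$$
By Lemma A.1 b), with probability tending to one, $\mathbf b\mapsto\mathbf b+\sigma A^{-1}\Lambda(\mathbf b,s_n)$ is a contraction of a slowly shrinking ball about $\boldsymbol\beta$. So consistent solutions exist, and each satisfies $\widehat{\boldsymbol\beta}-\boldsymbol\beta=o_p(\sqrt r)$. Using that lemma again, with $\mathbf v^TA=\lambda\mathbf v^T$ and $\mathbf v^T\boldsymbol\beta=0$,
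$$\frac\sigma\lambda\mathbf v^T\Lambda(\boldsymbol\beta,s_n)=\chi_n\mathbf v^T\widehat{\boldsymbol\beta}+o_p(r).$$
Together with (18), this proves (5).

For a), note that $\sqrt nL_n\xrightarrow{\mathcal D}N(0,\mathbf v^TV\mathbf v)$, which gives sufficiency. For necessity, let $b_n$ be $\sqrt n$ times the middle term of (5). It is nonnegative with probability tending to one. If $\sqrt nL_n+b_n$ has the same limit law as $\sqrt nL_n$, then
$$E\{\arctan(\sqrt nL_n+b_n)-\arctan(\sqrt nL_n)\}\to0 .$$
Since $\sqrt nL_n$ is tight, $b_n=o_p(1)$, and this is equivalent to the two bandwidth conditions. They are incompatible if $d\ge4$, and $h=n^{-1/7}$ satisfies them if $d\le3$.

Part b) follows by minimizing $C_1h^4+C_2/(nh^d)$ over $h>0$. ∎

### A.6 Proof of Theorem 5.1

Condition on a regular design, so that $w_{ij}\le C/m$. The map $S_i$ is odd, monotone and translation equivariant. Hence
$$D_i:=S_i(\mathbf y-X\boldsymbol\beta)-g(t_i)=S_i(\varepsilon_1,\dots,\varepsilon_n)+O(h). \tag{19}$$
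For $0<a\le1$ we have $E\Psi(\varepsilon-a)\le-ca$. Hoeffding's inequality therefore gives $P\{|S_i(\varepsilon_1,\dots,\varepsilon_n)|>a\}\le2\exp(-cma^2)$. The same facts hold for each covariate.

Decompose $\widetilde\Lambda(\boldsymbol\beta,s)$ as in (9), with $D_i$ from (19). By M2 and the tail bound,
$$E\alpha_i^2+E\|\boldsymbol\zeta_i\|^2\le C(h^2+1/m).$$
By (19) and symmetry, $|E\alpha_i|+\|E\boldsymbol\zeta_i\|\le Ch$. Both bounds hold with $\alpha_i'$ in place of $\alpha_i$, because $u\psi_1'(u)$ is odd, bounded and Lipschitz.

The $\alpha_i$ now depend only on the $\varepsilon_j$, and the $\boldsymbol\zeta_i$ only on the $\boldsymbol\eta_j$. As in Lemma A.1, the terms $T_1(s_n)-T_1(\sigma)$, $T_2$ and $T_3$ are $o_p(n^{-1/2})$. Independence gives $ET_4=O(h^2)$. Two summands of $T_4$ are independent when their design points are more than $2h$ apart, so
$$E\|T_4-ET_4\|^2\le C\frac mn\Big(h^2+\frac1m\Big)^2=o(h^4+1/n).$$
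The same bounds hold for $T_4'$. By (8),
$$\widetilde\Lambda(\boldsymbol\beta,s_n)=T_1(\sigma)+O_p(h^2)+o_p(n^{-1/2}). \tag{20}$$

It remains to control the derivative on the ball $\|\mathbf b-\boldsymbol\beta\|\le a_n$, where $a_n=h+n^{-1/4}$. Put
$$u_i(\mathbf b)=S_i(\mathbf y-X\mathbf b)-g(t_i)+(\mathbf b-\boldsymbol\beta)^T\boldsymbol\phi(t_i),\qquad \pi_j=\min(1,h+a_n\|\boldsymbol\eta_j\|).$$
When $w_{ij}>0$, the argument of $\Psi$ in (4) is $\varepsilon_j-u_i(\mathbf b)+O(h+a_n\|\boldsymbol\eta_j\|)$. Write $\Psi'_{ij}$ for $\Psi'$ at this argument.

By Hoeffding's inequality, the $w_{ij}$-weighted averages of $\pi_j$, of $\Psi(\varepsilon_j\pm a)$ for fixed $a$, and of $\Psi'(\varepsilon_j)$ differ from their means by $o_p(1)$, uniformly in $i$. Since $E\pi_j\to0$, monotonicity gives $\sup_{\mathbf b}\max_i|u_i(\mathbf b)|=o_p(1)$. It follows that $\sum_jw_{ij}\Psi'_{ij}=E\Psi'(\varepsilon)+o_p(1)$, uniformly in $i$ and $\mathbf b$.

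Implicit differentiation gives $\partial_{\mathbf b}S_i(\mathbf y-X\mathbf b)=-\overline{\mathbf x}_i$, where $\overline{\mathbf x}_i=\sum_jw_{ij}\Psi'_{ij}\mathbf x_j/\sum_jw_{ij}\Psi'_{ij}$. With probability tending to one,
$$\|\overline{\mathbf x}_i-\boldsymbol\phi(t_i)\|\le C\Big\{h+\Big\|\sum_jw_{ij}\Psi'(\varepsilon_j)\boldsymbol\eta_j\Big\|+\sum_jw_{ij}\big(\pi_j+|u_i(\mathbf b)|\big)\|\boldsymbol\eta_j\|\Big\}.$$
The middle term has mean $O(m^{-1/2})$, and $E(\pi_j\|\boldsymbol\eta_j\|)\to0$. So the average over $i$ of the left side is $o_p(1)$, uniformly in $\mathbf b$. Also $\max_i\|\widehat{\boldsymbol\eta}_i-\boldsymbol\eta_i\|=o_p(1)$ by the tail bound. Since $\psi_1'$ and $\Phi$ are bounded and Lipschitz, $\partial_{\mathbf b}\widetilde\Lambda(\mathbf b,s_n)=-A/\sigma+o_p(1)$ uniformly on the ball.

By (20), $\widetilde\Lambda(\boldsymbol\beta,s_n)=o_p(a_n)$. Thus $\mathbf b\mapsto\mathbf b+\sigma A^{-1}\widetilde\Lambda(\mathbf b,s_n)$ is a contraction of the ball with probability tending to one. Its fixed point satisfies $\widetilde{\boldsymbol\beta}-\boldsymbol\beta=\{\sigma A^{-1}+o_p(1)\}\widetilde\Lambda(\boldsymbol\beta,s_n)$, and (20) completes the proof. ∎
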